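# When Do Continuous Generative Flow Networks Have Smooth Solutions?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite graph, every positive reward is sampled exactly by a generative flow network (GFlowNet) with a strictly positive Markov policy. We ask whether smooth, strictly positive policies do the same for smooth rewards in continuous spaces. For steps of a fixed length they never do, on any closed Riemannian manifold of dimension at least two and with any number of steps. Policies that remember their trajectory can succeed, and for analytic metrics we determine exactly when. For example, three quarter-turns with memory sample every smooth positive density on $SO(3)$, while no number of quarter-turns without memory samples any. We also show that when actions are angles and the graph may be chosen freely, $m+2$ angles suffice for every closed connected $m$-manifold. Fewer are insufficient unless its universal cover is contractible.

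## 1 Introduction

GFlowNets learn to build an object step by step, so that the result is distributed in proportion to a reward (Bengio et al., 2023). Lahlou et al. (2023) extended them to general state spaces and proved that a policy with zero loss samples correctly.

That guarantee does not say that a policy with zero loss exists. In the discrete case existence is easy: one reverses any positive backward policy. In the continuous case, a smooth network with a von Mises head, for instance, outputs densities that are *smooth and strictly positive*. Reversal need not preserve these properties when an action has fewer dimensions than a state. The first environment of Lahlou et al. is of this kind, since its agent chooses the direction of a step of fixed length.

We therefore ask which graphs admit an exact smooth positive policy. Our **main results** are:

1. With steps of fixed length, no such Markov policy exists. As the sampling error tends to zero, the policy must degenerate at least at a polynomial rate (Thm. 1).
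2. With memory, existence is decided by the return time of geodesics and an integer modulo 4. We find the exact number of steps required (Thm. 2).
3. With angle-valued actions, the least number of angles is $m+2$ on every closed connected $m$-manifold that is not aspherical (Thm. 3).

Earlier work is discussed in §2, the results are stated in §3, and §4 works out examples. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Sampling with low-dimensional steps

The *uniform* fixed-step walk has been studied in the plane (Borwein et al., 2012) and on manifolds (Tsujishita, 1976; Sunada, 1981), where its density gains derivatives as steps are added. Closest to our setting, Lessa & Oliveira (2020) identify fold singularities of its endpoint map in nonpositive curvature and deduce a finite order of regularity. These works fix the law of the steps. We allow all smooth positive laws, so we must decide whether singularities coming from different trajectories can cancel.

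Aizenbud & Avni (2016) and Glazer et al. (2022) relate boundedness and integrability of pushforward densities to the singularities of a map. For positive measures those properties can be checked locally in the source. Smoothness cannot. In robotics, the absence of a submersion from a torus to $SO(3)$ is classical (Gottlieb, 1986). Thm. 3 determines when the resulting singularities can be made invisible in the output distribution.

We use several established tools: Gaussian beams (Ralston, 1982), non-intersecting paths (Karlin & McGregor, 1959), equivalence of phase functions (Hörmander, 1971), and the quotient of a map with definite folds (Saeki, 1993). The local modification in §C.4 resembles the wrinkles of Eliashberg & Mishachev (1997).

### 2.2 GFlowNets

**Review.** In the notation of Lahlou et al. (2023), a reference kernel $\kappa(s,-)$ describes the children of a state $s$. A forward kernel $P_F$ has densities with respect to $\kappa$. Running it from the source $s_0$ gives a terminating measure $P_\top$. The balance conditions are designed to force $P_\top=R$, where $R$ is the reward measure, normalized here to have mass one.

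**Memory.** Every discrete flow is equivalent to a Markov flow (Bengio et al., 2023), as in the control result of Derman & Strauch (1966). Da Silva et al. (2026) show that memory can nevertheless help restricted discrete parametrizations, such as linear ones. Our separation holds against all smooth positive Markov policies.

## 3 A theory for smooth GFlowNets

### 3.1 Practical summary

Table 1 records whether a smooth positive reward can be sampled exactly by a smooth positive policy. Informal comments are marked **(⋆)**.

*Table 1. Existence of exact policies.*

| Graph | Markov | With memory | Reference |
|---|---|---|---|
| Finite | Always | Always | Bengio et al. (2023) |
| Each step can reach the whole manifold | Always | Always | Prop. 1 |
| Steps of fixed length | Never | Under an arithmetic condition | Thms. 1, 2 |
| At most $m+1$ angles, $M$ not aspherical | Never | Never | Thm. 3 |
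| A suitable graph with $m+2$ angles | Always | Always | Thm. 3 |

### 3.2 Smooth state spaces

Throughout, $M$ is a closed connected manifold of dimension $m\ge2$, and smooth means $C^\infty$.

**Definition 1 (Smooth pointed graph).** A *smooth pointed graph* consists of:

- closed manifolds $S_0=\{s_0\},S_1,\dots,S_T=M$, the last being the set of terminating states;
- closed submanifolds of edges $E_t\subset S_{t-1}\times S_t$, whose projections to $S_{t-1}$ are surjective submersions;
- smooth positive measures $\kappa(s,-)$ on the child sets, depending smoothly on $s$.

Complete trajectories form a closed manifold $N$. We write $n$ for its dimension, $\lambda$ for the product of the reference kernels, and $f:N\to M$ for the endpoint map. A trajectory is *critical* if $df$ is not surjective there.

**Definition 2 (Regularity).** A reward is *regular* if it has a smooth positive density on $M$. A forward kernel is *regular* if its densities $p_t(s_{t-1},s_t)$ are smooth and positive on $E_t$. A *regular policy with memory* has smooth positive densities $p_t(s_1,\dots,s_t)$ instead.

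By successive conditioning, regular policies with memory correspond exactly to smooth positive probability densities $w=\prod_t p_t$ on $N$. The terminating measure is $P_\top=f_*(w\lambda)$.

**(⋆)** We study the equation $P_\top=R$ directly. Trajectory balance implies it by integration. Conversely, a Markov solution and its time reversal satisfy trajectory balance as an identity of measures. We do not impose the setwise continuity axiom of Lahlou et al., which fails for kernels carried by moving arcs.

The discrete existence argument survives when parent sets are as well behaved as child sets.

**Proposition 1.** *If every projection $E_t\to S_t$ is also a surjective submersion, then every regular reward is sampled by a regular forward kernel.*

This covers the torus environment of Lahlou et al., where one step can reach any point.

### 3.3 Markov policies

**Definition 3 (Fixed-step graph).** Give $M$ a Riemannian metric with distance $d$, a point $s_0=o$, and a step size $\rho>0$ smaller than its injectivity radius. The *fixed-step graph* has $S_t=M$ for $1\le t\le T$, and $\kappa(x,-)$ is the area measure on $\{x':d(x,x')=\rho\}$. Here $n=T(m-1)$.

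**Theorem 1.** *The following hold on every fixed-step graph.*

1. *No regular forward kernel has a smooth terminating density. More precisely, on every unit-speed geodesic $\gamma$ with $\gamma(0)=o$, smoothness fails at one or more of the points $\gamma(j\rho)$, $j=-T,-T+2,\dots,T$.*
2. *For every regular reward $R$ there is $c>0$ with the following property. If $B\ge1$ and a regular forward kernel satisfies $p_t\ge1/B$ and $\|p_t\|_{C^{n+3}}\le B$ for all $t$, then*
$$\|P_\top-R\|_{\rm TV}\ \ge\ c\,B^{-(n+2)(T+1)^2}.$$

**(⋆)** Trajectories that move back and forth along one geodesic produce singularities, like caustics in optics. Each contributes a positive weight times a complex phase. For a Markov policy, the weights form a matrix with a minor that counts non-intersecting paths. This minor is positive, so the contributions cannot cancel at all endpoints at once.

### 3.4 Policies with memory

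Call $\ell\in\mathbb R$ a *common return time* if $\exp_o(\ell v)=o$ for every unit vector $v$. These times form a subgroup of $\mathbb R$. Manifolds where it is nonzero are studied by Besse (1978, Ch. 7).

**Definition 4 (Return phase).** A fixed-step graph is *resonant* if $2b\rho$ is a common return time for some integer $b\ge1$. Take the least such $b$. Let $\operatorname{ind}$ be the number of conjugate points in $(0,2b\rho]$ along a geodesic from $o$, counted with multiplicity. The *return phase* is
$$h=i^{\,b(m-1)-\operatorname{ind}},$$
and $q\in\{1,2,4\}$ denotes its multiplicative order.

By Lemma 3, $\operatorname{ind}$ does not depend on the geodesic.

**Theorem 2.** *For a fixed-step graph with a real-analytic metric, the following are equivalent.*

1. *Some regular policy with memory has a smooth terminating density.*
2. *Every regular reward is sampled by a regular policy with memory.*
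3. *The graph is resonant, $h\ne1$, and $T\ge qb-1$.*

*The implication (3) ⇒ (2) holds for all smooth metrics.*

**(⋆)** An extra loop of length $2b\rho$ multiplies the phase of a singularity by $h$. If $h\ne1$, some number of loops reverses its sign. Memory lets the policy weight the two trajectories independently, so that they cancel to all orders.

**Corollary 1.** *Under condition (3), every regular reward is sampled by a Markov kernel whose densities are measurable, bounded, and bounded away from zero. No such kernel has smooth densities.*

Thus the reduction of a flow to a Markov flow can destroy smoothness.

### 3.5 Angle-valued actions

We now let the graph vary. An *angle graph* is a smooth pointed graph whose child sets are tori, possibly single points. Then $n$ is the number of angles drawn along a trajectory. Recall that $M$ is *aspherical* if its universal cover is contractible.

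**Theorem 3.**

1. *For every $M$ there is an angle graph with $n=m+2$ on which every regular reward is sampled by a regular forward kernel.*
2. *Suppose that an angle graph has $n\le m+1$, and that some regular policy with memory has a bounded terminating density. Then $f$ is a submersion and $M$ is aspherical.*

**Corollary 2.** *Every regular reward on $M$ is the image of the uniform measure on $\mathbb T^{m+2}$ under a smooth map. If $M$ is not aspherical, none is such an image from a torus of lower dimension.*

**(⋆)** The map $\eta\mapsto|\eta|^2$ sends area on $\mathbb R^2$ to a constant density on the positive half-line. Its negative does the same on the other half-line, and the two jumps cancel. Two spare angles make room for this mechanism.

## 4 Examples

### 4.1 Tori

A nonzero common return time gives a conjugate point on every geodesic from $o$, which forces the universal cover to be compact. Hence no analytic metric on a torus is resonant. With steps of fixed length, even memory cannot produce a smooth density there.

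### 4.2 Spheres and rotations

On the unit sphere $S^m$, resonance means $\rho=\pi a/b$ with coprime integers $0<a<b$. Conjugate points occur at multiples of $\pi$ with multiplicity $m-1$, so $h=i^{(m-1)(b-2a)}$.

On $SO(3)$, let distance be the rotation angle. An action is then a rotation by $\rho$ about a chosen axis. Resonance again means $\rho=\pi a/b$. Conjugate points occur at multiples of $2\pi$ with multiplicity two, so $h=(-1)^{a+b}$.

*Table 2. All step sizes $\rho=\pi a/b$ that allow exact regular policies with memory.*

| Space | Condition | Least $T$ |
|---|---|---|
| $S^m$, $m$ even | $b$ odd | $4b-1$ |
| $S^m$, $m$ even | $b\equiv0 \pmod 4$ | $2b-1$ |
| $S^m$, $m\equiv3\pmod4$ | $b$ odd | $2b-1$ |
| $S^m$, $m\equiv1\pmod4$ | No step size works | – |
| $SO(3)$ | $a+b$ odd | $2b-1$ |

On $S^2$, steps of $45^\circ$ require seven moves, steps of $60^\circ$ require eleven, and steps of $90^\circ$ never work. On $SO(3)$, three quarter-turns suffice. If the graph may be designed freely, Thm. 3 gives exactly four angles for $S^2$ and five for $SO(3)$.

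## 5 Conclusion

Whether a continuous GFlowNet has a smooth positive solution depends on the geometry of its graph and on whether its policy has memory. Neither dependence occurs on finite graphs.

Three limitations remain. The necessity part of Thm. 2 assumes analyticity. The exponent in Thm. 1 is not optimized, and the error it guarantees can be very small for large $T$. Finally, we treat spaces and action sets without boundary, so the box environment of Lahlou et al., with its quarter circles and initial quarter disc, is not itself covered.

## A Cited results

**(A1) Stationary phase** (Hörmander, 1983, Thms. 7.7.1 and 7.7.5). Let $\psi:N\to\mathbb C$ be smooth with $\operatorname{Im}\psi\ge0$. Suppose that at each point $\tau$ where $\operatorname{Im}\psi=0$ and $d\psi=0$, we have $\psi=0$ and the Hessian $\psi''$ is invertible. Then, for $\omega\ge1$,
$$\int e^{i\omega\psi}w\,d\lambda=\Big(\frac{2\pi}{\omega}\Big)^{n/2}\sum_\tau w(\tau)\det(\psi''(\tau)/i)^{-1/2}+O\big(\omega^{-n/2-1}\|w\|_{C^{n+3}}\big).$$
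Hessians are taken in coordinates where $\lambda$ has density one at $\tau$. The square root is the Gaussian-integral branch, which is continuous on invertible symmetric matrices with positive semidefinite real part. If there are no such points $\tau$, the integral decays faster than every power of $\omega$.

**(A2) Equivalence of generating families** (Hörmander, 1971, §3.1; Bates & Weinstein, 1997, §4.3). Let $F_1(u,z)$ and $F_2(u,z)$ be real smooth germs at $0$, in the same numbers of variables. Suppose that at $0$ each has $F_r=0$, $\partial_zF_r=0$, and $d(\partial_zF_r)$ surjective. Suppose also that they define the same germ
$$\{(u,\partial_uF_r):\partial_zF_r=0\}.$$
Then, after smooth $u$-dependent changes of $z$, we have $F_r=G(u,z')+Q_r(z'')$, with a common function $G$ and nondegenerate quadratic forms $Q_r$.

**(A3) Non-intersecting paths** (Karlin & McGregor, 1959; Lindström, 1973). Give each step $j\to j\pm1$ on $\mathbb Z$ a weight depending only on its time and its two sites. Let $W(k,j)$ be the sum, over $T$-step walks from $k$ to $j$, of the products of their weights. Take even integers $k_1<\dots<k_L$ and integers $j_1<\dots<j_L$. Then $\det W(k_r,j_s)$ is the total weight of the families of walks $k_r\to j_r$ in which no two walks occupy the same site at the same time.

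## B Additional lemmas

### B.1 Cancellation

Let $f:N\to M$ be a smooth map of closed manifolds. Call $\tau\in N$ *cancellable* if there is a smooth $w\ge0$ with $w(\tau)>0$ such that $f_*(w\lambda)$ has a smooth density. Noncritical points are cancellable, because submersions send compactly supported smooth measures to smooth measures.

**Lemma 1.** *Suppose that every point of $N$ is cancellable and every point of $M$ has a noncritical preimage. Then every regular reward equals $f_*(w\lambda)$ for some smooth $w>0$.*

*Proof.* By compactness, a finite sum $w_0$ of the functions in the definition is positive everywhere. Its pushforward has a smooth density $r_0$. Near a noncritical preimage of $x$, the function $w_0$ dominates a bump whose pushforward density is smooth and positive at $x$. Hence $r_0>0$. For a reward density $r$, take $w=w_0\cdot(r/r_0)\circ f$. ∎

**Lemma 2.** *Suppose that in coordinates $(y,\eta)\in\mathbb R^{n-l}\times\mathbb R^l$ centered at points $\tau_+$ and $\tau_-$, the map $f$ equals $\Gamma(y,|\eta|^2)$ and $\Gamma(y,-|\eta|^2)$ respectively, for the same submersion $\Gamma$. If $l\equiv2\pmod4$, both points are cancellable.*

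*Proof.* In both charts take the measure $\chi(y)\chi_0(|\eta|^2)\,dy\,d\eta$. Here $\chi$ and $\chi_0$ are nonnegative bumps of small support, positive at zero, and $\chi_0$ is even. In polar coordinates, the images of these measures under $(y,\eta)\mapsto(y,\pm|\eta|^2)$ add up to
$$C\,\chi(y)\,\chi_0(s)\,|s|^{l/2-1}\,dy\,ds.$$
This measure is smooth because $l/2-1$ is even. So is its image under $\Gamma$. ∎

### B.2 Phases along a geodesic

Consider a fixed-step graph and a unit-speed geodesic $\gamma:\mathbb R\to M$ with $\gamma(0)=o$. In a parallel orthonormal normal frame, let $Y(s)$ be the complex matrix Jacobi field with $Y(0)=I$ and $Y'(0)=iI$. Conservation of Wronskians gives
$$Y^{\mathsf T}Y'=Y'^{\mathsf T}Y,\qquad Y^*Y'-Y'^*Y=2iI.$$
Hence $Y$ is invertible, $H=Y'Y^{-1}$ is symmetric, and $\operatorname{Im}H=(YY^*)^{-1}>0$. Let $\delta(s)$ be the continuous square root of $\det Y(s)$ with $\delta(0)=1$. Put
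$$\zeta=e^{i\pi(m-1)/4},\qquad c_j=\zeta^j/\delta(j\rho).$$

The next lemma is a form of the classical identification of the Maslov and Morse indices.

**Lemma 3.** *On a resonant graph, $\operatorname{ind}$ is independent of $\gamma$, and $c_{2br}$ is a positive multiple of $h^r$ for every $r\in\mathbb Z$.*

*Proof.* The matrix $U=\bar Y^{-1}Y$ satisfies $U(0)=I$ and $U^{-1}U'=2i(Y^*Y)^{-1}$. It is therefore unitary, and its eigenvalues move strictly counterclockwise. Since $\ker(U-I)=\ker\operatorname{Im}Y$, they pass through $1$ exactly at conjugate points, with the same multiplicity.

At $\ell=2b\rho$, the map $v\mapsto\exp_o(\ell v)$ is constant on the unit sphere. Thus $\operatorname{Im}Y(\ell)=0$ and $U(\ell)=I$. It follows that $\operatorname{ind}$ is the winding number of $\det U$ on $[0,\ell]$. This integer depends continuously on $\gamma'(0)$, so it is constant.

The same count applies on each interval $[r\ell,(r+1)\ell]$, because the normal Jacobi fields vanishing at $0$ are those vanishing at $r\ell$. As $\arg\det U=4\arg\delta$, we get $\arg\delta(r\ell)=r\pi\operatorname{ind}/2$. Finally, $\zeta^{2b}=i^{b(m-1)}$. ∎

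Call an even integer $k$ a *source* if $\gamma(k\rho)=o$. **Distinct sources differ by at least four.** Indeed, $\gamma(s-\rho)\ne\gamma(s+\rho)$ for every $s$, since $\rho$ is below the injectivity radius at $\gamma(s)$. In particular, $b\ge2$ on resonant graphs.

Let $\mathcal J=\{-T,-T+2,\dots,T\}$. For $j\in\mathcal J$, use Fermi coordinates $(s,y)$ near $\gamma(j\rho)$ to define
$$\varphi_j=(s-j\rho)+i(s-j\rho)^2+\tfrac12y^{\mathsf T}H(j\rho)y.$$
Extend $\varphi_j$ smoothly to $M$, with positive imaginary part away from $\gamma(j\rho)$. Set $\psi_j=\varphi_j\circ f$.

A *walk* is a sequence $j_0,\dots,j_T$ that starts at a source and has steps $\varepsilon_t=j_t-j_{t-1}=\pm1$. It defines the trajectory $x_t=\gamma(j_t\rho)$.

**Lemma 4.**

1. *The critical trajectories are those defined by walks along geodesics through $o$. At such a trajectory, the image of $df$ is the normal hyperplane of the geodesic.*
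2. *For fixed $\gamma$, the points where $\operatorname{Im}\psi_j=0$ and $d\psi_j=0$ correspond bijectively to the walks ending at $j$.*
3. *At each such point the Hessian is invertible, and*
$$\det(\psi_j''/i)^{-1/2}=\frac{c_{j_0}}{c_j}\prod_{t=1}^Tg(j_{t-1},j_t),\tag{1}$$
*where $g>0$ depends only on $\gamma$ and the two sites.*

*Proof.* Let $v_t^-$ and $v_t^+$ be the unit velocities at the start and end of step $t$. We apply Lagrange multipliers to the constraints $d(x_{t-1},x_t)=\rho$. A vector $\xi$ at $x_T$ is orthogonal to the image of $df$ exactly when there are numbers $\varepsilon_t$ with
$$\xi=\varepsilon_Tv_T^+,\qquad \varepsilon_tv_t^+=\varepsilon_{t+1}v_{t+1}^-\quad(t<T).$$
If $|\xi|=1$, this says that $\varepsilon_t=\pm1$ and that step $t$ moves by $\varepsilon_t\rho$ along the geodesic determined by $\xi$. The trajectory and $\xi$ determine the signs. This proves the first two claims.

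At such a trajectory, the linearized constraints say that the variations $y_1,\dots,y_T$ are normal to $\gamma$, with $y_0=0$. In these coordinates $\lambda$ has density one. The Hessian $\psi_j''$ is the restriction of the Hessian of
$$\varphi_j(x_T)-\sum_t\varepsilon_t\,d(x_{t-1},x_t).$$
Write $s_t=j_t\rho$, and let $X_t$ be the Jacobi field with values $y_{t-1}$ at $s_{t-1}$ and $y_t$ at $s_t$. The second variation formula gives
$$\psi_j''(y,y)=y_T^{\mathsf T}H(s_T)y_T-\sum_t\Big(X_t'(s_t)^{\mathsf T}y_t-X_t'(s_{t-1})^{\mathsf T}y_{t-1}\Big).\tag{2}$$

Eliminate $y_T$ by completing the square. The stationarity condition is $X_T'(s_T)=H(s_T)y_T$, which means that $X_T$ is $Y$ times a constant vector. The remaining form is therefore (2) with $T-1$ in place of $T$. Repeating this, the pivot at step $t$ is $D(s_t)$, where
$$D(s)=H(s)-J'(s)J(s)^{-1}$$
and $J$ is the real matrix Jacobi field with $J(s_{t-1})=0$ and $J'(s_{t-1})=I$. The matrix $J(s)$ is invertible for $0<|s-s_{t-1}|\le\rho$. Since $\operatorname{Im}D>0$, every pivot is invertible.

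The Wronskian $J^{\mathsf T}Y'-J'^{\mathsf T}Y$ equals $-Y(s_{t-1})$, so
$$D(s)/i=i\,J(s)^{-\mathsf T}\,Y(s_{t-1})\,Y(s)^{-1}.$$
As $s\to s_{t-1}$ from the side of $s_t$, this is asymptotic to $i\varepsilon_t|s-s_{t-1}|^{-1}I$. Continuity in $s$ then fixes the branch:
$$\det(D(s_t)/i)^{-1/2}=|\det J(s_t)|^{1/2}\,\zeta^{-\varepsilon_t}\,\frac{\delta(s_t)}{\delta(s_{t-1})}.$$
The Gaussian-integral branch is multiplicative over pivots, by Fubini when the real part is positive definite and by continuity in general. The product telescopes to (1), with $g=|\det J(s_t)|^{1/2}$. ∎

For a regular policy with memory, let $W(k,j)$ be the sum of $w(\tau)\prod_tg(j_{t-1},j_t)$ over walks from $k$ to $j$. It is positive if $|k-j|\le T$ and zero otherwise. By (A1) and Lemma 4,
$$\int e^{i\omega\varphi_j}dP_\top=\Big(\frac{2\pi}{\omega}\Big)^{n/2}\frac{A_j}{c_j}+O\big(\omega^{-n/2-1}\|w\|_{C^{n+3}}\big),\qquad A_j=\sum_{k\text{ source}}c_kW(k,j).\tag{3}$$
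If $P_\top$ is smooth near $\gamma(j\rho)$, the left side decays faster than every power of $\omega$, because $d\varphi_j\ne0$ there. In that case $A_j=0$.

## C Proofs of results in the main text

### C.1 Proposition 1

Choose smooth positive probability measures on the parent sets, depending smoothly on the state. Run this backward policy from $R$. If the law of $s_t$ is smooth and positive, so is the law of $(s_{t-1},s_t)$ on $E_t$. Integrating over child sets shows the same for the law of $s_{t-1}$. The forward conditional densities are ratios of smooth positive functions, and they generate the same Markov chain. ∎

### C.2 Theorem 1

Fix $\gamma$. Let $k_1<\dots<k_L$ be the sources in $[-2T,2T]$, which are all those that occur in (3). They include $0$ and are at least four apart, so $L\le T+1$. Define
$$j(k)=-T+2\left\lfloor\frac{k+2T}{4}\right\rfloor\in\mathcal J.$$
Then $j(k_1)<\dots<j(k_L)$ and $|j(k_r)-k_r|\le T$. The walks
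$$t\longmapsto\min\{k_r+t,\ j(k_r)+T-t\}$$
join $k_r$ to $j(k_r)$ and remain strictly ordered at all times.

For a Markov policy, the weight of a walk is the product of the step weights
$$p_t\big(\gamma(j_{t-1}\rho),\gamma(j_t\rho)\big)\,g(j_{t-1},j_t).$$
So (A3) applies. With constants independent of the policy, the family above gives
$$\det\big(W(k_r,j(k_s))\big)_{r,s}\ge cB^{-LT},$$
while each entry is at most $CB^T$.

Solve the equations $A_{j(k_s)}=\sum_rc_{k_r}W(k_r,j(k_s))$ for $c_0=1$ by Cramer's rule. With $\beta=2(T+1)^2$, this yields
$$\max_{j\in\mathcal J}|A_j|\ge cB^{-(2L-1)T}\ge cB^{T-\beta}.$$
Every regular kernel satisfies the hypotheses for some $B$. Hence some $A_j$ is nonzero, which proves part 1.

For part 2, note that $|e^{i\omega\varphi_j}|\le1$ and $\|w\|_{C^{n+3}}\le CB^T$. Also $\int e^{i\omega\varphi_j}dR=O(\omega^{-n/2-1})$. Thus (3) gives
$$\|P_\top-R\|_{\rm TV}\ge\omega^{-n/2}\big(cB^{T-\beta}-CB^T/\omega\big).$$
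Take $\omega=C'B^\beta$ with $C'$ large. The right side is then at least $c'B^{-\beta(1+n/2)}$, as claimed. ∎

### C.3 Theorem 2 and Corollary 1

The implication (2) ⇒ (1) is immediate.

**(1) ⇒ (3).** By analyticity, each set $\{v:\exp_o(k\rho v)=o\}$ is either the whole unit sphere or closed and nowhere dense. We can therefore choose $\gamma$ so that its sources in $[-2T,2T]$ come only from common return times. Smoothness gives $A_j=0$ for all $j\in\mathcal J$.

If the graph is not resonant, the only such source is $0$, and $A_j>0$. If $h=1$, Lemma 3 again gives $A_j>0$. So the graph is resonant and $q\in\{2,4\}$.

By Lemma 3, $A_j$ is a combination with strictly positive coefficients of the numbers $h^r$ for which $br\in[(j-T)/2,(j+T)/2]$. As $j$ varies, this window runs over all sets of $T+1$ consecutive integers containing $0$.

Suppose $T\le qb-2$. The window starting at $\max\{1-b,-T\}$ contains no negative multiple of $b$ and ends before $(q-1)b$. Its phases are $1,h,\dots,h^r$ with $0\le r\le q-2$. The possible lists are $(1)$, $(1,\pm i)$ and $(1,\pm i,-1)$. None has a vanishing combination with strictly positive coefficients. Hence $T\ge qb-1$.

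**(3) ⇒ (2).** We verify the hypotheses of Lemma 1. Note that $T\ge qb-1\ge3$.

*Pairing.* Let $\tau_1$ be a critical trajectory. It is a walk from $0$ to $j$ along some $\gamma$. After reversing $\gamma$ if necessary, $j\ge0$. The integer $qb$ is a source, and $|j-qb|\le T$. For $j\ge1$ this follows from $T\ge qb-1$. For $j=0$ it follows because $T$ is then even.

Choose a walk from $qb$ to $j$ along the same geodesic, and call its trajectory $\tau_2$. By Lemmas 3 and 4, the ratio of the values of $\det(\psi_j''/i)^{-1/2}$ at $\tau_2$ and $\tau_1$ is a positive multiple of $h^{q/2}=-1$.

*A common normal form.* Choose coordinates $(u,x)\in\mathbb R^{m-1}\times\mathbb R$ centered at $\gamma(j\rho)$, with $\ker dx=\gamma'(j\rho)^\perp$ at the center. Then $u\circ f$ is a submersion at both trajectories. So near $\tau_r$ there are coordinates in which
$$f(u,z)=(u,F_r(u,z)),\qquad F_r(0)=0,\quad \partial_zF_r(0)=0.$$
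The $z$-rows of the invertible matrix $\psi_j''$ are a nonzero multiple of $d(\partial_zF_r)$. The latter is therefore surjective.

The pattern of reversals is locally constant on the critical set. Hence the critical trajectories near $\tau_1$ follow the same walk along nearby geodesics $\tilde\gamma$ with $\tilde\gamma(0)=o$. Those near $\tau_2$ follow its walk along nearby geodesics with $\tilde\gamma(qb\rho)=o$. These two families of geodesics coincide, because $qb\rho$ is a common return time.

In both cases the endpoint is $\tilde\gamma(j\rho)$, and the image of $df$ is $\tilde\gamma'(j\rho)^\perp$. In coordinates, this hyperplane is the graph of $\partial_uF_r$. Thus (A2) applies.

Diagonalize $Q_1$ and $Q_2$, and absorb their common squares into $G$. The two maps become, in some order,
$$\big(u,\ G(u,y)\pm|\eta|^2\big),\qquad\eta\in\mathbb R^l,\quad l\ge0.$$
In these coordinates the two Hessians of $\psi_j$ are block diagonal. Their $(u,y)$-blocks agree, and their $\eta$-blocks are opposite real multiples of $I_l$. The ratio of the two values of $\det(\psi_j''/i)^{-1/2}$ is therefore $e^{\pm i\pi l/2}$. Real changes of coordinates alter this ratio only by a positive factor, so it is negative and $l\equiv2\pmod4$. By Lemma 2, $\tau_1$ is cancellable.

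*Noncritical preimages.* At least one of the two walks has a reversal. Indeed, if the first has none, then $j=T$, and $|T-qb|<T$ forces a reversal in the second.

Take a walk that reverses at time $t$, and restrict (2) to $\ker df=\{y_T=0\}$. The terms quadratic in $y_t$ cancel. The remaining terms containing $y_t$ have the form
$$2\,y_t^{\mathsf T}\Lambda\,(y_{t-1}-y_{t+1}).$$
Up to sign, $\Lambda$ is the mixed normal Hessian of the distance, which is invertible below the injectivity radius. Since $T\ge3$, at least one of $y_{t-1},y_{t+1}$ is a free variable. So the restricted form is indefinite.

This form is a nonzero multiple of $\partial_z^2F_r(0)$. Apply the Morse lemma to $F_r(0,\cdot)$ on a plane where the form has signature $(1,1)$. It gives points with $F_r=0$ and $\partial_zF_r\ne0$, which are noncritical preimages of the same endpoint.

Every point of $f(N)$ thus has a noncritical preimage. So $f(N)$ is open as well as closed, and equals $M$. Lemma 1 completes the proof. ∎

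**Proof of Corollary 1.** Take the policy with memory given by Thm. 2. Average its density at step $t$ over the past, conditionally on $x_{t-1}$, using the uniform kernel on exceptional null sets. The resulting Markov densities retain positive upper and lower bounds. By induction on $t$, they give the same marginal laws. They cannot be smooth, by Thm. 1. ∎

### C.4 Theorem 3 and Corollary 2

**Part 1.** It suffices to construct $f:\mathbb T^{m+2}\to M$ satisfying the hypotheses of Lemma 1. The graph then records one angle at a time and applies $f$ in a final deterministic step. Every policy on this graph is Markov.

*An initial map.* There is a surjective local diffeomorphism $\mathbb R^m\to M$. To see this, cover $M$ by the interiors of finitely many embedded closed balls. Join abstract disjoint copies of the balls in a chain, by tubes mapped along immersed arcs. The interior of the chain is diffeomorphic to $\mathbb R^m$.

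By compactness, some bounded ball of $\mathbb R^m$ already maps onto $M$. Embed $\mathbb T^{m-1}\times\mathbb R$ in $\mathbb R^m$ as a tubular neighborhood of a hypersurface. Translate and dilate it so that $\Omega=\mathbb T^{m-1}\times(0,1)$ contains that ball. This gives a local diffeomorphism $\Phi:\mathbb T^{m-1}\times\mathbb R\to M$ with $\Phi(\Omega)=M$.

Choose a Morse function $g_0:\mathbb T^3\to\mathbb R$ whose image contains $[0,1]$ and which has no critical value in that interval. Put
$$f_0(\theta,z)=\Phi(\theta,g_0(z)).$$
The region $0<g_0<1$ is a product $\Omega\times\Sigma$ with $\Sigma$ a closed surface. On this region, $f_0$ is $\Phi$ composed with the projection.

Among three signs, two agree. So near each critical point $\tau$ of $f_0$, the Morse lemma gives a chart $(u,x)$ on $M$ and coordinates in which
$$f_0(u,y,\eta)=(u,\ \sigma y^2+\sigma'|\eta|^2),\qquad y\in\mathbb R,\quad \eta\in\mathbb R^2,\quad \sigma,\sigma'\in\{\pm1\}.\tag{4}$$

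*Adding partners.* Shrink the chart to a neighborhood $V$ that lifts through $\Phi$ to $\Omega$, and identify $V$ with its lift. Choose a compactly supported diffeomorphism of $V\times(-1,1)$ whose $V$-component $\Gamma$ satisfies
$$\Gamma(u,x,s)=(u,\ \sigma x^2+s)\tag{5}$$
near the origin. One is obtained by composing the rotation $(x,s)\mapsto(s,-x)$ with the shear $(x,s)\mapsto(x+\sigma s^2,s)$, after cutting off their generating vector fields. The map $\Gamma$ is a submersion and equals the projection outside a compact set.

For all critical points $(u,0,0)$ close enough to $\tau$, formulas (4) and (5) both hold near $(u,0,0)$. Finitely many such neighborhoods cover the critical set of $f_0$. For each of them choose two discs $D^+,D^-\subset\Sigma$, with coordinates $|\eta|<1$. Take all these discs disjoint, and leave a further disc unused. On $V\times D^\pm$, replace $f_0$ by
$$f(u,x,\eta)=\Gamma(u,x,\pm|\eta|^2).$$
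The modifications have disjoint compact supports, so $f$ is smooth.

In a modified region, points with $\eta\ne0$ are noncritical. The two copies of each point $(u,x,0)$ satisfy Lemma 2 with $l=2$. By (4) and (5), each original critical point $(u,0,0)$ satisfies Lemma 2 together with the point $(u,0,0)\in V\times D^{-\sigma'}$. Hence every point is cancellable. The unused disc supplies a noncritical preimage of every point of $M$.

**Part 2.** The manifold $N$ is an iterated torus bundle, so it is connected and aspherical. If $n<m$, the image of $f$ has measure zero. Thus $n\in\{m,m+1\}$.

*Critical points are definite folds.* At a point of corank $r\ge1$, write $f(u,z)=(u,F(u,z))$. Here $F$ has $r$ components, $z$ has $k=n-m+r$ components, and $F(0,z)=Q(z)+O(|z|^3)$ with $Q$ quadratic. Apply the density bound to $\{|u|<\epsilon',\ |F|<\epsilon\}$, divide by $\epsilon'^{\,m-r}$, and let $\epsilon'\to0$. As $w$ is bounded below, Fatou's lemma gives
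$$\operatorname{Leb}\{z\text{ near }0:|F(0,z)|<\epsilon\}\le C\epsilon^r.$$
This set contains a ball of radius $c\sqrt\epsilon$, so $k\ge2r$. Hence $n=m+1$, $r=1$ and $k=2$.

Rescaling $z$ by $\sqrt\epsilon$ and using Fatou's lemma again shows that $\{|Q|<1\}$ has finite area. So $Q$ is definite. By the Morse lemma with parameters, $f=(u,|z|^2)$ in suitable coordinates.

If $n=m$, there are therefore no critical points. Then $f$ is a covering and $M$ is aspherical.

*The case $n=m+1$.* Each component of a fibre is a circle or a critical point. Collapse the components to points, obtaining a space $\bar N$. The local models $D^m\times S^1\to D^m$ and $(u,z)\mapsto(u,|z|^2)$ show that $\bar N$ is a compact connected $m$-manifold, possibly with boundary. Its interior is connected, so all the circles are freely homotopic up to orientation.

Suppose the circles are null-homotopic. Then the universal cover of $N$ is trivial over each local model. Its transition functions are constant on fibre components, so it is pulled back from a principal $\pi_1(N)$-bundle on $\bar N$. The classifying map $N\to B\pi_1(N)$ thus factors through $\bar N$ up to homotopy. This map is a homotopy equivalence, which contradicts
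$$H_{m+1}(N;\mathbb Z/2)\ne0=H_{m+1}(\bar N;\mathbb Z/2).$$

Circles near a definite fold are null-homotopic, so there are no critical points. By Ehresmann's theorem, $f$ is a fibre bundle. The fundamental group of a closed aspherical manifold is torsion-free, so each circle injects on $\pi_1$. The homotopy exact sequence now gives $\pi_k(M)=0$ for all $k\ge2$. ∎

**Proof of Corollary 2.** Part 1 gives $R=f_*(w\lambda)$ with $w$ smooth and positive on $\mathbb T^{m+2}$. Two smooth positive probability densities on a closed connected oriented manifold differ by a diffeomorphism (Moser, 1965). Compose $f$ with a diffeomorphism that carries the uniform measure to $w\lambda$. For the second assertion, any smooth map from a torus to $M$ is the endpoint map of an angle graph, so part 2 applies. ∎
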